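# The Ranked Affiliate Matching Problem: Fallback Stability under Additive Employer Externalities

Claude

*Autonomous unpublished manuscript*

## Abstract

In affiliate matching, employers care both about whom they hire and about where their own students are placed. Knittel, Dooley and Dickerson showed that stable matchings exist when all preferences are approvals. We study applicants with rankings and employers with arbitrary additive values for placements. The earlier stability notion cannot always be met in this setting, so we introduce *fallback stability*. Each employer makes standing offers according to a single hiring bar, and it evaluates an applicant against the offer she would otherwise take. Without externalities, this is Gale–Shapley stability.

We prove four results. (1) If each applicant takes one job, a fallback-stable matching always exists, even when every employer has positive or negative values for every placement. (2) In many-to-many affiliate markets, one exists after changing each employer's capacity by at most three. (3) In affiliate markets where each employer agrees with its affiliates about the order of their fallbacks, one exists at the original capacities and can be found in polynomial time. (4) Without this agreement, finding one in a many-to-one affiliate market is PPAD-complete.

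## 1 Introduction

Employers often have a stake in the applicants they do not hire. A university wants its graduates to find good positions, a consultancy wants its departing staff to join likely clients, and a laboratory wants to keep a specialist away from a rival. The value of a hire then depends on where the applicant would otherwise go. A department may happily let its student leave for a strong peer, yet hire her itself if her alternative is unemployment.

The stable marriage problem of Gale and Shapley [1962] excludes such concerns, and the literature on matching with externalities shows that they make stability hard to guarantee. Sasaki and Toda [1996] obtain existence when deviating agents fear the worst possible reaction, and they show that rational expectations can destroy it. Hafalir [2008] and Nicolò, Salmaso and Saulle [2026] narrow the set of feared reactions in one-to-one markets, but a deviator must still gain under all of them. Rostek and Yoder [2026] obtain general existence through self-consistent beliefs, with a concept that is weaker than Gale–Shapley stability when externalities are absent.

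Other work restricts preferences. Pycia and Yenmez [2023] assume a form of substitutability, and Fisher and Hafalir [2016] study aggregate externalities that a single pair barely affects. Brânzei et al. [2013] study additive externalities, as we do. They prove that pairwise stable one-to-one matchings exist if values are nonnegative and deviators expect no reaction. Several of these models also allow externalities among applicants, which ours does not.

Our starting point is the affiliate market of Dooley and Dickerson [2020], who asked how such a market could be cleared centrally. Knittel, Dooley and Dickerson [2022] let a deviating employer anticipate that a released affiliate finds another job. They proved that stable matchings exist when all preferences are dichotomous and all employers give placements a common weight, and they asked for more general valuations.

We keep their idea that an employer anticipates where a released applicant goes, and we drop both restrictions. The resulting preferences need not be substitutable. Nevertheless, when each applicant takes one job, the market can be cleared with a single prediction for each released applicant, derived from the hiring rules that the other employers actually use.

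**Our contributions.** Throughout, applicants care only about their own jobs and employers have additive valuations.

- We define fallback stability (§2). It rules out every profitable change in one employer's offers. In affiliate markets, if seats are priced at the hiring bars, it also withstands every chain of profitable responses by other employers. These prices are never paid.
- We prove that every many-to-one market has a fallback-stable matching, with no condition on the signs, sizes or pattern of the externalities. Many-to-many affiliate markets may have none, but changing each employer's capacity by at most three restores existence (§3).
- We give a polynomial-time algorithm for *aligned* affiliate markets, where each employer agrees with its affiliates about the order of their fallbacks. This contains the existence theorem of Knittel et al. as a special case (§4).
- We show that the many-to-one problem is PPAD-complete, even for affiliate markets in which all applicants share one prestige ranking (§5).

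Several of our tools are known. Bars are the cutoffs of Azevedo and Leshno [2016], and games of offers are linked to stability by Alcalde and Romero-Medina [2000]. Values that depend on the alternative winner appear in the auctions of Jehiel and Moldovanu [1996]. Our fixed-point step follows Gale's [1984] insight that markets with unit demand clear under very general dependence on prices. The new step is to turn the employers' externalities into such a demand by backward induction along each applicant's list.

## 2 Model Definition

We first define the market (§2.1). We then explain why blocking tuples do not extend to rankings (§2.2) and define fallback stability (§2.3). All proofs are in the Appendix.

### 2.1 Markets with Additive Externalities

A market has a set $A$ of $n$ applicants and a set $E$ of $m$ employers. Each agent $u$ has a positive integer capacity $q(u)$. Applicant $a$ has a list $L_a\subseteq E$ of acceptable employers, strictly ordered by $\succ_a$. The symbol $\varnothing$ denotes an unused slot and is ranked last.

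A *matching* $\mu$ is a set of pairs $(a,e)$ with $e\in L_a$ that respects all capacities. We write $\mu(u)$ for the partners of $u$. Employer $e$ is *full* if $|\mu(e)|=q(e)$, and otherwise it has a *vacancy*. The market is *many-to-one* if $q(a)=1$ for every applicant.

**Definition 1.** Employer $e$ has an integer value $w_e(a,f)$ for applicant $a$ working at employer $f$, with $w_e(a,\varnothing)=0$. Its valuation is
$$\mathsf{val}_e(\mu)=\sum_{(a,f)\in\mu}w_e(a,f).$$
In an **affiliate market**, each applicant $a$ has a *home* $h(a)\in E$, and $w_e(a,f)=0$ unless $e\in\{f,h(a)\}$. We call $a$ an *affiliate* of $h(a)$.

Rational values can be scaled to integers. We write
$$\Delta_e(a,f)=w_e(a,e)-w_e(a,f)$$
for the gain to $e$ when $a$ works at $e$ instead of $f\ne e$.

### 2.2 Blocking Tuples

In the notion of Knittel et al., an applicant $a$ and an employer $e\notin\mu(a)$ match with each other. To do so, $a$ leaves an employer $e'$ or uses a spare slot (then $e'=\varnothing$), and $e$ releases an applicant $a'$ or uses a vacancy. Two optional reactions follow, in which $a'$ forms at most one new match:

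- $a'$ joins an employer $e''\notin\mu(a')$ that has a vacancy;
- $e'$ gives the freed seat to an applicant $a''\notin\mu(e')$, who is either $a'$ or has a spare slot.

These agents form a **blocking tuple** if $a$ and $e$ strictly gain, and both members of each further new match strictly prefer it to leaving their slots empty. We call the tuple a **raid** if the seat freed at $e'$ goes to an affiliate of $e$.

An applicant with approval preferences never gains by leaving an approved employer, so raids play no role in the dichotomous model. With rankings, they destroy existence.

**Proposition 1.** There is an affiliate market with two employers, three applicants and unit capacities in which every matching has a blocking tuple.

### 2.3 Fallback Stability

An *offer profile* $O$ gives each applicant a set $O_a\subseteq L_a$ of standing offers. She accepts the best $q(a)$ of them, or all of them if she has fewer. Let $\mu_O$ be the set of accepted pairs. It need not respect the employers' capacities.

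**Definition 2.** Let $e\in L_a$. Remove the best $q(a)-1$ offers from $O_a\setminus\{e\}$. The **fallback** $\phi_O(a,e)$ is the best remaining offer ranked below $e$, or $\varnothing$ if there is none. The **margin** of $a$ at $e$ is $\Delta_e(a,\phi_O(a,e))$.

When $q(a)=1$, the fallback is simply her best offer below $e$. In an affiliate market, the margin at any $e\ne h(a)$ is always $w_e(a,e)$.

Call $a$ *available* to $e\in L_a$ if she has fewer than $q(a)$ offers better than $e$. In that case she accepts an offer from $e$ in place of her fallback, so the margin is exactly what the offer is worth to $e$. Otherwise she declines the offer.

**Definition 3.** A profile $O$ **follows** the *bars* $p\in\mathbb R_{\ge0}^E$ if, for all $a$ and $e\in L_a$, the margin of $a$ at $e$ is at least $p_e$ when $e\in O_a$ and at most $p_e$ when $e\notin O_a$.

A matching $\mu$ is **fallback-stable** if there are $O$ and $p$ such that:

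1. $\mu=\mu_O$;
2. $O$ follows $p$;
3. $p_e=0$ whenever $e$ has a vacancy.

It is **tight** if $O$ and $p$ can be chosen so that every full employer also has a hire whose margin equals its bar.

The same bar governs accepted and declined offers. Thus an employer cannot supply a fallback to someone below its standard, or withhold one from someone above it.

In a tight matching, every employer that has made an offer is willing to honor it, either with a vacancy or by releasing a hire of no greater margin. In general, a bar may lie below the margins of all hires. It can then be read as a *seat price*: the clearinghouse will sell extra seats to $e$, or buy back unused ones, at $p_e$ each. The payoff of $e$ from a profile $O'$ becomes
$$U_e(O')=\mathsf{val}_e(\mu_{O'})-p_e\bigl(|\mu_{O'}(e)|-q(e)\bigr).$$
By condition 3, no money changes hands at the stable matching. A *response* by employer $f$ is the addition or withdrawal of one of its offers that strictly increases $U_f$.

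**Proposition 2.**

(a) Suppose $w_e(a,f)=0$ whenever $e\ne f$. Then a matching is fallback-stable if and only if it has no hire of negative value and no pair that strictly blocks it.

(b) In any market, let $(O,p)$ certify that $\mu$ is fallback-stable, and let $O'$ arise from any change in the offers of one employer $e$. Then $U_e(O')\le \mathsf{val}_e(\mu)$. In particular, $\mathsf{val}_e(\mu_{O'})\le\mathsf{val}_e(\mu)$ if $e$ stays within its capacity.

(c) In an affiliate market, (b) remains true if the change is followed by any finite sequence of responses by other employers.

Part (b) covers simultaneous hires and releases of any size, and its last claim involves no money. Part (c) shows that, under seat prices, foreseeing further reactions gives an employer no profitable deviation.

## 3 Existence of Fallback-Stable Matchings

Our main result requires no affiliate structure.

**Theorem 1.** Every many-to-one market with additive employer valuations has a fallback-stable matching.

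To see the difficulty, let $a$ rank $h\succ f\succ g$, and let $h$ value these three placements at $4$, $0$ and $5$. Suppose $g$ makes her an offer. If $f$ also makes one, her margin at $h$ is $4$. If $f$ withdraws, her margin is $-1$. Raising the bar at $f$ can therefore open a vacancy at $h$, which breaks the monotonicity behind deferred acceptance.

### 3.1 Many-to-One Markets

Once the bars are fixed, the decisions about one applicant have no circular dependence: each employer only needs to know the offers below it on her list. We make these decisions continuous in the bars, find a fixed point, and round it.

Let $B$ be the maximum of $0$ and all values $\Delta_e(a,f)$, and let $K=[-1,B+1]^E$. For $t\in K$ and an integer $d$, define
$$t_e^+=\max\{t_e,0\},\qquad p_e(t)=\lceil t_e^+\rceil,\qquad \pi_e(d)=\min\{1,\max\{0,d-t_e^+\}\}.$$
We use $\pi_e(d)$ as the probability that $e$ makes an offer at margin $d$. Since $d$ is an integer,
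$$\pi_e(d)>0\ \Rightarrow\ d\ge p_e(t),\qquad\qquad \pi_e(d)<1\ \Rightarrow\ d\le p_e(t).\tag{1}$$

**Lemma 1.** Let $z:K\to\mathbb R_{\ge0}^E$ be continuous, with $z_e(t)=0$ whenever $t_e\ge B$. Let $F_e(t)$ be the projection of $t_e+z_e(t)-q(e)$ onto $[-1,B+1]$. If $\|F(t)-t\|_\infty\le\varepsilon<1$, then
$$z_e(t)\le q(e)+\varepsilon\ \text{ for all } e,\qquad z_e(t)\ge q(e)-\varepsilon\ \text{ if } p_e(t)>0.\tag{2}$$
In particular, some $t$ satisfies (2) with $\varepsilon=0$.

For each applicant $a$, run the following *scan*. Visit $L_a$ from worst to best, keeping the best offer $f$ so far, initially $\varnothing$. When $e$ is visited, it makes an offer with probability $\pi_e(\Delta_e(a,f))$. Let $x_{a,f}(t)$ be the probability that the final best offer is $f$, and let $z_e(t)=\sum_a x_{a,e}(t)$.

By (1), every run of positive probability follows the bars $p(t)$. It remains to choose one run for each applicant so that the market clears. A run may involve many offers, but it uses at most one seat, so this choice is a bipartite matching problem.

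**Lemma 2.** If this $z$ satisfies (2) at $t$ with $\varepsilon<1/m$, then there is a fallback-stable matching with bars $p(t)$. For rational $t$, it can be found in polynomial time.

Lemmas 1 and 2 give Theorem 1. See Appendix B.1.

### 3.2 Many-to-Many Affiliate Markets

If an applicant takes several positions, losing one offer can cost her a second position as well. She then behaves like a couple in a residency match.

**Proposition 3.** There is an affiliate market with two applicants, of capacities one and two, that has no fallback-stable matching.

A small change in capacities repairs this, however many positions each applicant takes.

**Theorem 2.** For every many-to-many affiliate market, there are integer employer capacities $q'(e)\ge0$ with $|q'(e)-q(e)|\le3$ under which a fallback-stable matching exists.

We spread each applicant's fractional offers over her slots, in the manner of Shmoys and Tardos [1993]. Her home's decision then depends only on the last slot. As a result, her possible outcomes form a polytope in which each edge affects at most four employers. We round within these polytopes, following Beck and Fiala [1981] and the near-feasibility approach of Nguyen and Vohra [2018; 2024]. See Appendix B.2.

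## 4 Aligned Markets Solved in Polynomial Time

A department often agrees with its student about which of her alternatives are better.

**Definition 4.** An affiliate market is **aligned** if, for every $a$ with $h=h(a)\in L_a$, we have $w_h(a,f)\ge w_h(a,g)$ whenever $h\succ_a f\succ_a g$. Here $g$ may be $\varnothing$.

Alignment does not restrict the values of hires, or the weight of placements relative to hires.

**Theorem 3.** In every aligned many-to-many affiliate market, $\mathsf{RaiseBars}$ finds a tight fallback-stable matching. It uses at most $2nm$ rounds of $O(nm)$ arithmetic operations each.

The algorithm is an ascending process in the style of Kelso and Crawford [1982]. To break ties, number the applicants $1,\dots,n$. The *score* of applicant $i$ at $e$ is her margin minus $i/(n+1)$, so different applicants always have different scores.

Thresholds $s\in\mathbb R_{\ge0}^E$ determine a profile $O(s)$ in two steps. First, each $e\in L_a\setminus\{h(a)\}$ makes an offer to $a$ exactly when her score is at least $s_e$. These offers fix her fallback at home. Her home, if it is on her list, then applies the same rule. The *takers* of $e$ are the applicants who accept its offer.

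> **Algorithm 1: $\mathsf{RaiseBars}$**
> 1. Set $s_e=0$ for all $e$.
> 2. While some $e$ has at least $q(e)$ takers, and the $q(e)$-th highest score among them exceeds $s_e$, raise $s_e$ to that score and recompute $O(s)$.
> 3. Return $\mu_{O(s)}$, with bars $p_e=\lceil s_e\rceil$.

A rejection here is not final. A department may turn down its student and later recall her when her prospects worsen. Alignment ensures that such a recall never opens a vacancy elsewhere.

**Lemma 3.** In an aligned market, a round that raises $s_e$ leaves $e$ with exactly $q(e)$ takers, and no other employer loses a taker.

In these markets, raids are the only obstacle to the original stability notion.

**Proposition 4.** In an aligned affiliate market, every blocking tuple of a fallback-stable matching is a raid.

The market of Proposition 1 is aligned, so the exception for raids cannot be removed.

Proposition 4 also recovers the existence theorem of Knittel et al., though not their $O(nm)$ running time. In their model, $w_e(a,f)$ is the sum of $1$ for an approved hire and $\lambda\ge0$ for an approved placement of an affiliate; we take $\lambda$ rational. List each applicant's approved employers with her home first, if it is approved, and the others in decreasing order of value to her home. This market is aligned. In a dichotomous blocking tuple, $a$ leaves no employer, so the tuple blocks in the ranked market and is not a raid. The output of $\mathsf{RaiseBars}$ therefore has no such tuple.

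## 5 Hardness Without Alignment

Without alignment, Theorem 1 has no polynomial-time algorithm unless every PPAD problem has one. Nor can its conclusion be strengthened to tightness.

**Theorem 4.** In many-to-one markets:

(a) finding a fallback-stable matching, together with its offers and bars, is PPAD-complete;

(b) deciding whether a tight fallback-stable matching exists is NP-complete.

Both hardness results hold for affiliate markets with values in $\{0,\dots,5\}$ and lists of length at most three, all consistent with one ranking of the employers.

The reductions use the applicant described after Theorem 1 as a sensor. She never works at $f$, but the bar of $f$ determines whether she takes a seat at $h$. Such applicants let the bars simulate logical gates. See Appendix D.

## 6 Conclusions & Future Research

Under fallback stability, affiliate markets can be cleared without assuming dichotomous preferences. Existence holds for all additive employer externalities when applicants take one job, and within three seats per employer in many-to-many affiliate markets. Agreement between departments and their students gives tight bars, exact capacities and an efficient algorithm. Without that agreement, the first two can fail and the search problem is PPAD-hard.

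We do not know whether the constant in Theorem 2 can be lowered to one. It would also be useful to treat nonadditive valuations, externalities among applicants, and joint deviations by several employers. Finally, we have taken preferences as known. A student may gain by hiding a fallback from her department, so eliciting the lists is a separate problem.

# Appendix

In all examples and constructions, unspecified values are zero.

## A Model Definition Proofs (§2)

**Proof of Proposition 1.** The employers are $e$ and $f$. Applicant $a$ ranks $e\succ f$, applicant $b$ lists only $e$, and applicant $r$ lists only $f$. The home of $r$ is $e$, and the home of the other two is $f$. Set
$$w_e(a,e)=w_f(r,f)=1,\qquad w_e(b,e)=w_f(a,f)=w_e(r,f)=2.$$
If $b$ is not at $e$, then $b$ and $e$ block. If $b$ is at $e$ and $a$ is not at $f$, then $a$ and $f$ block.

The only remaining matching is $\{(b,e),(a,f)\}$. Here $e$ can release $b$ and hire $a$, after which $f$ hires $r$. Applicant $a$ gains, and the value of $e$ rises from $2$ to $3$. ∎

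**Proof of Proposition 2.** (a) All margins equal $w_e(a,e)$. In a fallback-stable matching, every hire of $e$ is worth at least $p_e\ge0$. Every applicant who would like to join $e$ is available to it and has no offer from it, so she is worth at most $p_e$. Since $p_e=0$ when $e$ has a vacancy, no pair blocks.

Conversely, given a stable $\mu$, let $p_e$ be the least value of a hire if $e$ is full, and $0$ otherwise. Set
$$O_a=\mu(a)\cup\{e\in L_a:w_e(a,e)>p_e\}.$$
This profile follows $p$. If $e\in O_a\setminus\mu(a)$, stability implies that $a$ has $q(a)$ partners better than $e$. Hence $\mu_O=\mu$.

(b) The payoff $U_e$ is a constant plus one term for each applicant $a$, and that term depends only on $O_a$. If $a$ is not available to $e$, an offer from $e$ does not change the term. Otherwise the offer adds her margin minus $p_e$. Neither her availability nor her margin depends on this offer. Since $O$ follows $p$, employer $e$ already maximizes every term. Thus $U_e(O')\le U_e(O)=\mathsf{val}_e(\mu)$. If $e$ stays within its capacity, then also $\mathsf{val}_e(\mu_{O'})\le U_e(O')$.

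(c) We show that the term of $U_e$ for each applicant $a$ does not increase. For an employer $f\ne h(a)$, the term is $w_f(a,f)-p_f$ if $a$ accepts $f$, and $0$ otherwise.

*Case 1: $e$ does not change its offer to $a$.* By the proof of (b), every employer already maximizes its term for $a$. No response concerning $a$ can be the first one, so none occurs.

*Case 2: $e$ changes its offer and $e=h(a)$.* Each $f\ne e$ on her list already makes an offer if $w_f(a,f)>p_f$, and makes none if $w_f(a,f)<p_f$. Again no response concerns $a$, and the proof of (b) applies.

*Case 3: $e$ changes its offer and $e\ne h(a)$.* If $e$ withdraws an offer, its term goes from a nonnegative number to $0$. If it adds one, its term goes from $0$ to a nonpositive number. Both statements hold whatever the others do. ∎

## B Existence Proofs (§3)

### B.1 Many-to-One Markets

**Proof of Lemma 1.** Suppose $z_e(t)>q(e)+\varepsilon$. Then $t_e<B$, so
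$$F_e(t)-t_e\ge\min\{1,\,z_e(t)-q(e)\}>\varepsilon.$$
Suppose instead that $p_e(t)>0$ and $z_e(t)<q(e)-\varepsilon$. Then $t_e>0$, so
$$t_e-F_e(t)\ge\min\{1,\,q(e)-z_e(t)\}>\varepsilon.$$
Both contradict the hypothesis. Finally, $F$ maps $K$ continuously to itself, so it has a fixed point by Brouwer's theorem. ∎

**Proof of Lemma 2.** Replace each employer $e$ by $q(e)$ seats, and join $a$ to all of them if $x_{a,e}>0$. Let $A^*$ be the set of applicants with $x_{a,\varnothing}=0$. Let $S^*$ be the set of seats of employers with positive bars.

Take $X\subseteq A^*$, and let $T$ be the set of employers adjacent to $X$. By (2) and $m\varepsilon<1$,
$$|X|\le\sum_{e\in T}z_e<\sum_{e\in T}q(e)+1.$$
Thus $X$ has at least $|X|$ neighboring seats. By Hall's theorem, some matching covers $A^*$.

Next take $Y\subseteq S^*$. Let $T$ be the set of employers that own seats in $Y$, and let $N(Y)$ be the set of adjacent applicants. Then
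$$|Y|\le\sum_{e\in T}q(e)<\sum_{e\in T}z_e+1\le|N(Y)|+1.$$
Hence some matching covers $S^*$.

The theorem of Mendelsohn and Dulmage [1958] states that if a set on each side of a bipartite graph can be covered by a matching, then one matching covers both sets. Let $\mu$ be the resulting matching of applicants to employers, and write $\mu(a)=\varnothing$ if $a$ is unmatched. It respects capacities and fills every employer with a positive bar. Moreover, $x_{a,\mu(a)}>0$ for every $a$.

For each $a$, choose a run of her scan that has positive probability and ends at $\mu(a)$. Let $O_a$ be the set of offers in that run. When the scan visits $e$, the best offer so far is exactly $\phi_O(a,e)$. By (1), $O$ follows $p(t)$. Since $\mu_O=\mu$, the matching is fallback-stable.

For the running time, dynamic programming along $L_a$ computes the distribution of the best offer so far. Backtracking gives the required run, and a network flow computation gives $\mu$. ∎

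**Proof of Theorem 1.** Each $x_{a,f}(t)$ is a finite sum of products of continuous functions of $t$. If $t_e\ge B$, then $e$ makes no offers, so $z_e(t)=0$. Apply Lemma 1 with $\varepsilon=0$, and then Lemma 2. ∎

### B.2 Many-to-Many Affiliate Markets

**Proof of Proposition 3.** Employers $h$ and $f$ have capacity one, and employers $g$ and $g'$ have capacity two. Applicant $a$ has capacity two and ranks $f\succ h\succ g\succ g'$. Applicant $b$ has capacity one and ranks $h\succ f$. Both have home $h$. Set
$$w_h(a,h)=w_h(a,g')=w_f(b,f)=2,$$
$$w_h(b,h)=w_f(a,f)=w_g(a,g)=w_{g'}(a,g')=1.$$
Suppose $(O,p)$ certifies a fallback-stable matching. Both $g$ and $g'$ have vacancies, so both make offers to $a$.

Suppose $f$ makes an offer to $a$. She accepts it, and $p_f\le1$. Then $f$ also makes an offer to $b$, who must be at $h$ because $f$ is full. Thus $p_h\le1$. The fallback of $a$ at $h$ is $g$, so her margin is $2$. Hence $h$ hires her too, which exceeds its capacity.

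Suppose $f$ makes no offer to $a$. Then $p_f\ge1$, so $f$ is full and hires $b$. Hence $h$ made no offer to $b$, and $p_h\ge1$. So $h$ is full and hires $a$. But her fallback at $h$ is now $g'$, and her margin is $0<p_h$. ∎

**Proof of Theorem 2.** *Step 1: fractional offers.* Fix $t\in K$ and an applicant $a$, and write $h=h(a)$ and $k=q(a)$. List $L_a\setminus\{h\}$ from best to worst. Append $k$ dummy employers, ranked last, each standing for $\varnothing$.

Give each real employer $f$ in this sequence the length $y_f=\pi_f(w_f(a,f))$, and give each dummy the length $1$. Starting at $0$, lay out consecutive intervals $I_f$ of these lengths.

Form a bipartite graph between the slots $1,\dots,k$ and these employers. Edge $(j,f)$ has weight equal to the length of $I_f\cap[j-1,j]$. If $h\in L_a$ and $h\succ_a f$, split edge $(k,f)$ into two parallel edges. A *red* edge receives the fraction $\pi_h(\Delta_h(a,f))$ of the weight, and an ordinary edge receives the rest.

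Let $P_a$ be the polytope of nonnegative edge weights with total $1$ at each slot and at most $1$ at each employer. Its vertices are the matchings that cover all slots. Our weights form a point $x^a(t)\in P_a$ that is continuous in $t$.

For $x\in P_a$, define the *load* $\ell_{a,h}(x)$ as the total red weight. For a real employer $f\ne h$, define $\ell_{a,f}(x)$ as the total ordinary weight at $f$. Loads are linear in $x$ and lie in $[0,1]$.

The function $z_e(t)=\sum_a\ell_{a,e}(x^a(t))$ satisfies the hypotheses of Lemma 1. Fix $t$ satisfying (2) with $\varepsilon=0$, and let $p=p(t)$. Let $Q_a$ be the smallest face of $P_a$ that contains $x^a=x^a(t)$.

*Step 2: every vertex of $Q_a$ is realized by offers that follow $p$.* A vertex $M$ of $Q_a$ uses only edges of positive weight in $x^a$. It also covers every employer whose total weight in $x^a$ is $1$.

Let $N$ consist of the employers that are covered by $M$ or have $y_f=1$. Among the real employers other than $h$, let exactly those in $N$ make offers to $a$. Members of $N$ have $y_f>0$ and nonmembers have $y_f<1$. By (1), these decisions follow $p$, whatever $h$ does.

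An uncovered $f\in N$ has $y_f=1$ but total weight below $1$. Its interval therefore extends beyond $k$, so it is ranked below every covered employer. Thus the covered employers are the best $k$ members of $N$. Since the intervals are in preference order, the worst of them, $g$, is matched to slot $k$.

If $h\in L_a$ and $h\succ_a g$, then $a$ is available to $h$ with fallback $g$. Let $h$ make an offer exactly when $M$ uses the red edge at $g$. The edge used has positive weight, so this decision follows $p$ by (1). If $h\in L_a$ and $g\succ_a h$, an offer from $h$ would be declined, and we let $h$ decide in any way that follows its bar.

In every case, $a$ accepts a real employer $e$ exactly when $\ell_{a,e}(M)=1$.

*Step 3: adjacent vertices of $P_a$ differ in at most four loads.* Adjacent vertices differ by one alternating path or cycle. Otherwise, switching one component of their symmetric difference would give two other vertices with the same midpoint. Their sets of covered employers therefore differ in at most two elements.

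The load vector of a vertex is the indicator of its covered set plus a correction, with dummy coordinates ignored. The correction is $\mathbf 1_h-\mathbf 1_g$ if the vertex uses the red edge at $g$, and zero if it uses no red edge. Any two corrections differ in at most two coordinates. This proves the claim.

*Step 4: rounding.* We now move the points $x^a$, always letting $Q_a$ denote the smallest face that contains $x^a$. Call $e$ *open* for $a$ if $\ell_{a,e}$ is not constant on $Q_a$. The direction space of $Q_a$ has a basis of edge directions. By Step 3, at most $4\dim Q_a$ employers are open for $a$.

Call $e$ *heavy* if it is open for at least five applicants, and let $D=\sum_a\dim Q_a$. If $D>0$, there are at most $4D/5<D$ heavy employers. Hence some nonzero direction within $\prod_aQ_a$ preserves the total load of every heavy employer. Move in this direction until the relative boundary is reached. The faces only shrink, and $D$ decreases. Repeat until every $x^a$ is a vertex.

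The total load of $e$ equals $z_e(t)$ up to and including the first moment at which $e$ is not heavy. From then on, at most four of its individual loads can change. At that moment each of them lies strictly between $0$ and $1$, because it is nonconstant on $Q_a$ and $x^a$ is in the relative interior. The final load $d_e$ is therefore an integer with $|d_e-z_e(t)|<4$.

If $p_e>0$, then $z_e(t)=q(e)$, and we set $q'(e)=d_e$. If $p_e=0$, then $z_e(t)\le q(e)$, and we set $q'(e)=\max\{q(e),d_e\}$. In both cases $|q'(e)-q(e)|\le3$. The offers from Step 2 certify a fallback-stable matching under $q'$. ∎

## C Algorithm Proofs (§4)

**Proof of Lemma 3.** Scores at $e$ do not depend on $s_e$, so $e$ only withdraws offers. If it withdraws no offer from $a$, then $O_a$ is unchanged. Hence the takers of $e$ after the round are its $q(e)$ previous takers of highest score.

Now suppose $e$ withdraws its offer from $a$, and write $h=h(a)$. If $e=h$ or $h\notin L_a$, no other offer changes, so she keeps her other positions.

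Otherwise, only the offer of $h$ can change. Removing an offer weakly worsens her fallback at $h$. By alignment, her score at $h$ weakly rises, so $h$ does not withdraw. It remains to consider the case where $h$ adds an offer.

- If $a$ had accepted $e$, her other positions are among the best $q(a)-1$ offers left after $e$ withdraws. She keeps them when $h$ is added.
- If $a$ had declined $e$, she holds $q(a)$ positions, none of them at $h$. Let $g$ be the worst. If $h\succ_a g$, her fallback at $h$ is $g$ both before and after the round, so $h$ would not have changed its decision. Thus $g\succ_a h$, and she declines the new offer. ∎

**Proof of Theorem 3.** Each applicant has one possible score at each employer other than her home, and at most $m$ possible scores at home. Every round strictly raises a threshold to one of these scores. There are therefore at most $2nm$ rounds. Computing $O(s)$ and selecting the required scores takes $O(nm)$ operations.

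A margin is the ceiling of the corresponding score. Hence $O(s)$ follows the bars $p_e=\lceil s_e\rceil$.

At termination, no employer has more than $q(e)$ takers. Otherwise the $q(e)$-th highest score would exceed the next one, which is at least $s_e$, and the loop would continue.

By Lemma 3, an employer that has raised its threshold has at least $q(e)$ takers from then on. An employer with a vacancy thus has $s_e=p_e=0$. For a full employer, termination implies that $s_e$ equals the lowest score of a hire. The margin of that hire is $p_e$, so the matching is tight. ∎

**Proof of Proposition 4.** Let $(O,p)$ certify $\mu$, and consider a blocking tuple that is not a raid. Let $e''$ be the new employer of $a'$, or $\varnothing$ if she finds none. If an applicant other than $a'$ takes the seat at $e'$, she is not an affiliate of $e$, so this match is worth zero to $e$. The gain of $e$ is therefore
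$$\Delta_e(a,e')-\Delta_e(a',e''),$$
where the second term is omitted if nobody is released.

Since $a$ gains, she is available to $e$. She is not matched with $e$, so she has no offer from it. Her fallback at $e$ is her worst position if she has no spare slot, and $\varnothing$ otherwise. In either case $e\succ_a e'\succeq_a\phi_O(a,e)$. Hence
$$\Delta_e(a,e')\le\Delta_e(a,\phi_O(a,e))\le p_e.$$
The first inequality follows from alignment if $e=h(a)$, and it is an equality otherwise. If $e$ releases nobody, it has a vacancy, so $p_e=0$ and it does not gain.

It remains to show that $\Delta_e(a',e'')\ge p_e$. If $e\ne h(a')$, the left side is the margin of the hire $a'$, and we are done.

Suppose $e=h(a')$. Since the tuple is not a raid, either $e''=\varnothing$ or $e''$ has a vacancy in $\mu$. In the latter case, the consent of $e''$ gives $w_{e''}(a',e'')>0=p_{e''}$, so $a'$ has declined an offer from $e''$. Her fallback at $e$ is her best declined offer, or $\varnothing$ if there is none. In both cases $e\succ_{a'}\phi_O(a',e)\succeq_{a'}e''$, and alignment gives
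$$\Delta_e(a',e'')\ge\Delta_e(a',\phi_O(a',e))\ge p_e.$$
Thus $e$ does not gain, a contradiction. ∎

## D Hardness Proofs (§5)

Both reductions use one construction. A *network* is a finite set of nodes in which each node $v$ has $d_v\ge0$ *inputs* $(u,\theta)$. Here $u$ is a node and $\theta\in\{1,2\}$.

For each node $v$, create employers $v^+$ and $v$, each of capacity $2d_v+1$. Add one employer $\omega$ whose capacity exceeds the number of applicants. Node $v$ has the following applicants, all with home $v^+$.

| Applicants | List | Values as a hire, in list order |
|---|---|---|
| $2d_v+1$ movers | $v^+\succ v$ | $3,\ 4$ |
| $2d_v$ fillers | $v$ | $3$ |
| two sensors for each input $(u,\theta)$ | $v^+\succ u\succ\omega$ | $4,\ \theta,\ 1$ |

The only externality is $w_{v^+}(a,\omega)=5$ for each sensor $a$ of $v$. All lists agree with a ranking that puts the employers $v^+$ first, the employers $v$ next, and $\omega$ last.

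**Lemma 4.** Let $(O,p)$ certify a fallback-stable matching in this market, and let $k_v$ be the number of sensors hired by $v^+$.

(i) If $p_u<\theta$ for some input $(u,\theta)$ of $v$, then $k_v\ge2$. If $p_u>\theta$ for all of its inputs, then $k_v=0$.

(ii) If $k_v\ge2$, then $p_v=3$. If $k_v=0$, then $p_v=0$.

(iii) If $(O,p)$ certifies tightness, then $p_v\in\{0,3\}$.

**Proof.** Employer $\omega$ has a vacancy, so it makes offers to all sensors. Also $p_{v^+}\le3$. Otherwise $v^+$ could hire only its $2d_v$ sensors, and it would have a vacancy with a positive bar.

A sensor with an offer from $u$ has margin $4$ at $v^+$ and is hired there. A sensor without one has margin $-1$ at $v^+$ and goes to $\omega$. Her margin at $u$ is $\theta$, which proves (i). It also follows that no sensor works at $u$.

Employer $v^+$ is full, since with bar zero it would hire all $2d_v+1$ movers. Hence exactly $k_v\le2d_v$ movers have no offer from $v^+$. Employer $v$ can hire only these movers and its fillers. If $p_v>3$, it would hire no filler and have a vacancy. So $p_v\le3$, and $v$ hires all $k_v$ movers.

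If $k_v\ge2$, some filler has no offer, which forces $p_v=3$. If $k_v=0$, then $v$ has a vacancy, so $p_v=0$. This proves (ii). Every hire of $v$ has margin $3$ or $4$, and $p_v\le3$, which proves (iii). ∎

**Proof of Theorem 4(a).** *Membership.* Consider self-maps $F$ of rational boxes that can be evaluated in polynomial time and have polynomially bounded Lipschitz constants. Given a rational $\varepsilon>0$, finding a rational $t$ with $\|F(t)-t\|_\infty\le\varepsilon$ is in PPAD [Etessami and Yannakakis, 2010].

The map $F$ of §3.1 can be evaluated in polynomial time by dynamic programming. Changing $t$ by $\delta$ in the maximum norm changes each offer probability by at most $\delta$. Coupling the two scans shows that each $x_{a,e}$ changes by at most $m\delta$. Thus $F$ is $(1+nm)$-Lipschitz. Take $\varepsilon=1/(2m)$ and apply Lemmas 1 and 2.

*Hardness.* We reduce from Pure-Circuit, which is PPAD-complete [Deligkas et al., 2022]. An instance consists of nodes and gates, and each node is the output of exactly one gate. The task is to label the nodes with $0$, $1$ or $\bot$ so that every gate is satisfied:

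- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

For a NOR gate from $u,u'$ to $v$, give $v$ the inputs $(u,1)$ and $(u',1)$. For a PURIFY gate from $u$ to $v_1,v_2$, add nodes $r_1,r_2$. For $i=1,2$, give $r_i$ the single input $(u,i)$, and give $v_i$ the single input $(r_i,1)$.

Given a fallback-stable matching, label $v$ with $1$ if $k_v=0$, with $0$ if $k_v\ge2$, and with $\bot$ otherwise. By Lemma 4(ii), label $1$ implies bar $0$, and label $0$ implies bar $3$. Lemma 4(i) then shows that every NOR gate is satisfied. It also shows that a node with a single input negates that input whenever the input's label is Boolean.

In a PURIFY gate, a Boolean input is negated twice, so both outputs equal it. Whatever the input, $p_u\ne i$ for some $i\in\{1,2\}$. Then $r_i$ has a Boolean label by Lemma 4(i), and so does $v_i$. ∎

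**Proof of Theorem 4(b).** The offer profile is a certificate of polynomial size. It determines the tight bars, which are $0$ at employers with vacancies and the least margin of a hire elsewhere. So the problem is in NP.

A *kernel* of a digraph is a vertex set $S$ such that $v\in S$ if and only if no out-neighbor of $v$ is in $S$. Deciding whether a kernel exists is NP-complete [Chvátal, 1973]. Given a digraph, give each vertex $v$ the input $(u,1)$ for every out-neighbor $u$.

In a tight fallback-stable matching, every $p_v$ is $0$ or $3$. By Lemma 4, $p_v=0$ exactly when no out-neighbor of $v$ has bar $0$. Thus $\{v:p_v=0\}$ is a kernel.

Conversely, let $S$ be a kernel. Set $p_\omega=0$ and $p_{v^+}=3$ for all $v$. Set $p_v=0$ for $v\in S$ and $p_v=3$ otherwise. Make the following offers.

- Every sensor receives an offer from $\omega$. A sensor of $v$ for the input $(u,1)$ also receives offers from $u$ and $v^+$ exactly when $u\in S$. Then $k_v=0$ for $v\in S$, and $2\le k_v\le2d_v$ otherwise.
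- Employer $v^+$ makes offers to $2d_v+1-k_v\ge1$ of its movers.
- Employer $v$ makes offers to all its movers. It makes offers to all its fillers if $v\in S$, and to $2d_v+1-k_v\ge1$ of them otherwise.

These offers follow $p$ and respect all capacities. The employers with vacancies are $\omega$ and the members of $S$, whose bars are zero. Every other employer is full and has a hire of margin $3$, equal to its bar. The matching is therefore tight. ∎
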